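# EXACT TRANSFORMATION OF DECISION TREES INTO FIXED-DEPTH NEURAL NETWORKS OF OPTIMAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Converting a decision tree into a rectified linear unit (ReLU) network lets an interpretable policy run on neural inference and verification tools. A recent conversion produces four layers, but may change the decision in a band around the decision boundaries. The width of the band depends on a parameter δ and on the geometry of the tree. We remove the band and determine the cost of doing so. Every tree with $m$ leaves, height $h$, and affine predicates has a four-layer network with fewer than $3mh$ hidden neurons that agrees with it at every input off the split hyperplanes. A matching $\Omega(mh)$ lower bound holds for $2\log_2 m\le h<m$, even for axis-aligned trees and unrestricted weights. With five layers and $O(m^2)$ neurons, a single network satisfies the earlier guarantee for all $\delta>0$ at every input, including those on the hyperplanes. Finally, we determine up to a constant factor the depth required for exact conversion at width $O(m)$. This depth is constant whenever $h\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

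## 1 INTRODUCTION

Decision trees (DTs) are easy to read and edit, while neural networks (NNs) are supported by mature deployment and verification software. A conversion from DTs to NNs connects the two. Conclusions about the tree carry over to the network only where the two make the same decisions.

Anonymous (2027) gives two training-free conversions for a tree $\mathcal S$ with $m$ leaves. The first is exact, meaning that it agrees with $\mathcal S$ off the split hyperplanes, but it uses up to $4+\lceil\log_2m\rceil$ layers. The second has four layers and is approximate. Its guarantee, Theorem 5.2 of that paper, is that the predicted label is a label of the tree at some point within distance $\kappa_{\mathcal S}\delta$ of the input. Here $\kappa_{\mathcal S}$ depends on the angles between the predicates. Errors can occupy a set of positive volume, and setting $\delta=0$ makes every score vanish. This leaves a question: *can a conversion be both exact and of fixed depth, and how large must the network then be?*

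The comparison below summarizes the answer. Logarithms have base two, $h$ is the height, and
$$\Lambda(m,h):=\log\frac{\log m}{\log(2m/h)} .$$

| Conversion | Layers | Size | Guarantee |
|---|---|---|---|
| Anonymous (2027), Lemma 4.2 | $4+\lceil\log m\rceil$ | width $2m$ | every $\delta>0$ |
| Anonymous (2027), Theorem 5.2 | $4$ | $3m-2$ neurons | one $\delta>0$ |
| Theorem 4.2 | $4$ | under $3mh$ neurons | exact |
| Theorem 5.2, any $j\ge1$ | $2j+3$ | width $O(m^{1+1/(2^j-1)})$ | every $\delta>0$ |
| Theorem 6.1 | $4\lceil\Lambda\rceil+14$ | width $8m$ | exact |

This paper contributes the following.

- An exact four-layer conversion whose size is independent of the input dimension and of the geometry of the predicates.
- A matching lower bound, showing that the worst-case size of an exact four-layer network is $\Theta(mh)$ for $2\log m\le h<m$. This is the main technical result.
- A fixed-depth conversion that satisfies the approximation guarantee for all $\delta>0$ simultaneously.
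- Matching bounds showing that exact conversion at linear width takes $\Theta(1+\Lambda)$ layers.

## 2 RELATED WORK

**Decision trees to neural networks.** Sethi (1990) and Humbird et al. (2019) use a tree to lay out a network that is then trained. Panda et al. (2026) encode an oblique tree so that the reached leaf has the largest of $m$ scores. Merging the leaves of one class requires a maximum, which is the step that Anonymous (2027) either computes at logarithmic depth or approximates. We reuse the predicate neurons, path violations, and running example of the latter paper.

**Exact representation with two hidden layers.** Brunck et al. (2026) and Zimmermann (2026) show that two hidden layers represent every continuous piecewise linear function. The existence of an exact four-layer network for a tree follows. A polynomial size bound does not: the explicit formula of Brunck et al. for the maximum sums over orderings of the inputs. We obtain polynomial size by reproducing only the sign of a minimum.

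**Networks for the maximum.** Safran et al. (2024) approximate the maximum in $L_2$ by pairwise comparisons. They reduce the width with a tournament of growing blocks, a schedule that goes back to Valiant (1975). Lemmas 4.1 and 5.1 adapt these two constructions, with the observation that their analogues for the minimum have exactly the right zero set.

Safran et al. (2024) and Safran (2026) prove lower bounds by using Turán-type theorems to make the first hidden layer linear. In particular, Safran (2026) shows that two hidden layers need width $\Omega(d^2)$ to compute the maximum of $d$ numbers. Those bounds concern a prescribed real function, whereas a classifier may use any scores with the correct order. Lemma B.3 carries their argument over to this setting. The tight bound of Theorem 4.3 needs two further arguments: one that removes neurons from the second hidden layer, and one that limits how those neurons are shared between subtrees.

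## 3 PRELIMINARIES

We write $\alpha(t)=\max\{t,0\}$ and $e_i$ for the $i$-th coordinate vector.

**Neural Networks.** A network $\mathcal N$ has ReLU hidden layers and an affine output $y(x)\in\mathbb R^c$. It predicts $f_{\mathcal N}(x)=\arg\max_k y_k(x)$, with ties resolved toward the lowest index. The input and output count as layers, so a four-layer network has two hidden layers. The *size* is the number of hidden neurons, and the *width* is the size of the largest hidden layer.

**Decision Trees.** Each internal node $u$ of a binary tree $\mathcal S$ on $\mathbb R^n$ carries a predicate $p^u(x)=x^\top w^u+b^u$, normalized so that $\|w^u\|_2=1$. An input moves left if $p^u(x)\le0$ and right otherwise. The output $f_{\mathcal S}(x)$ is the label $\ell(v)$ of the leaf $v$ reached. As in Anonymous (2027), constant predicates and unreachable leaves are removed beforehand. We assume at least two leaves and write
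$$\mathcal H_{\mathcal S}=\bigcup_u\{x:p^u(x)=0\}.$$

For a non-root node $a$ with parent $u$, its *slack* is $s_a=-p^u$ if $a$ is the left child and $s_a=p^u$ otherwise. Let $A(v)$ be the set of non-root nodes on the path to a node $v$, including $v$. The *path violation* of $v$ is
$$V_v(x)=\sum_{a\in A(v)}\alpha(-s_a(x)).$$

**Definition 3.1.** A network is *exact* for $\mathcal S$ if $f_{\mathcal N}=f_{\mathcal S}$ on $\mathbb R^n\setminus\mathcal H_{\mathcal S}$. It is *faithful* if, for every $x\in\mathbb R^n$ and every $\delta>0$, some $x'$ satisfies $\|x'-x\|_2<\delta$ and $f_{\mathcal N}(x)=f_{\mathcal S}(x')$.

These are the two properties that Anonymous (2027) establishes at logarithmic depth. A faithful network is exact, because $f_{\mathcal S}$ is locally constant off $\mathcal H_{\mathcal S}$.

**Running example.** The root has predicate $x_2$, a left leaf $v_1$ of class 1, and a right child $v_2$. The node $v_2$ has predicate $0.001-x_2$, a left leaf $v_3$ of class 3, and a right leaf $v_4$ of class 1. An input $\hat x$ with $\hat x_2=0.0012$ has class 3, but the δ-approximate network with $\delta=0.002$ assigns it class 1.

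## 4 EXACT FOUR-LAYER TRANSFORMATION

An input lies in the interior of a leaf cell exactly when the smallest slack on the path is positive. It therefore suffices to compute a function with the same support as the positive part of that minimum.

**Lemma 4.1.** *For $t\in\mathbb R^d$, let*
$$\mu(t)=\frac1d\sum_{i=1}^d\alpha\Big(t_i-\sum_{j\ne i}\alpha(t_i-t_j)\Big).$$
*Then $\alpha(\min_it_i)/d\le\mu(t)\le\alpha(\min_it_i)$.*

### 4.1 CONSTRUCTION RULES

**Layer 2.** Each non-root node $a$ receives the neuron $\alpha(s_a)$. It also receives a neuron $\alpha(s_a-s_b)$ for each $b\in A(a)\setminus\{a\}$. Siblings have opposite slacks, so the identities
$$s_a=\alpha(s_a)-\alpha(-s_a),\qquad \alpha(s_b-s_a)=\alpha(s_a-s_b)-s_a+s_b \tag{1}$$
express every slack, and every comparison along a path, linearly in this layer.

**Layer 3.** Each leaf $v$ and node $a\in A(v)$ receive the neuron
$$g_{v,a}=\alpha\Big(s_a-\sum_{b\in A(v)\setminus\{a\}}\alpha(s_a-s_b)\Big).$$

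**Layer 4.** The class scores are
$$y_k=\sum_{v:\ell(v)=k}\frac1{|A(v)|}\sum_{a\in A(v)}g_{v,a}.$$

In the example, the slacks of $v_1,\dots,v_4$ at $\hat x$ are $(-0.0012,\,0.0012,\,0.0002,\,-0.0002)$. Both neurons of $v_3$ equal $0.0002$, and the other Layer 3 neurons vanish. The scores are $(0,0,0.0002)$, so the network returns class 3.

### 4.2 EXACTNESS GUARANTEE

Let $E$ be the sum of the depths of the leaves. Let $\operatorname{mar}(x)$ be the distance from $x$ to the nearest split hyperplane on its own path.

**Theorem 4.2 (Exact four-layer transformation).** *For a tree with $m$ leaves and height $h$, the network above has $3E-2m+2<3mh$ hidden neurons. For every $x\in\mathbb R^n$,*
$$\frac{\operatorname{mar}(x)}h\le y_{f_{\mathcal S}(x)}(x)\le\operatorname{mar}(x),\qquad y_k(x)=0\quad\text{for all }k\ne f_{\mathcal S}(x).$$
*In particular, the network is exact.*

Appendix A contains the proofs. An incorrect class never scores above the correct one. A positive score is also a certified radius, since the tree is constant on the open ball of that radius. If $\operatorname{mar}(x)=0$, all scores are zero and the tie rule may select an unrelated class. Section 5 handles these inputs.

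### 4.3 OPTIMALITY

**Theorem 4.3 (Matching lower bound).** *There are absolute constants $c_0,m_0>0$ with the following property. For all integers $m\ge m_0$ and $2\log m\le h<m$, there is an axis-aligned two-class tree with at most $m$ leaves and height at most $h$ for which every exact four-layer network has at least $c_0mh$ hidden neurons. This holds with arbitrary real weights and with skip connections.*

The proof is in Appendix C. Axis-aligned trees have $\kappa_{\mathcal S}=1$, so the extra factor $h$ is not caused by poor conditioning.

The depth is also optimal, by a parity obstruction that appears in Liu & Yang (2026). Take the eight-leaf tree that returns class 2 when $x_1x_2x_3>0$ and class 1 when $x_1x_2x_3<0$. With one hidden layer and $F=y_2-y_1$, the function $F(x)-F(-x)$ is linear near the origin. Exactness makes it positive at small positive multiples of the four vectors in $\{\pm1\}^3$ with product $1$. These vectors sum to zero, a contradiction.

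## 5 FAITHFUL FIXED-DEPTH TRANSFORMATION

### 5.1 TRANSFORMATION PROCEDURE

To control the prediction on $\mathcal H_{\mathcal S}$, we compare the path violations of all leaves in a class. Applying $\mu$ in several rounds reduces the width.

**Lemma 5.1.** *Let $d,j\ge1$ and $b\ge2$ be integers with $b^{2^j-1}\ge d$. A network with $2j$ hidden layers and width at most $2bd$ computes a function $\tau$ on $\mathbb R^d_{\ge0}$ such that $0\le\tau(t)\le\min_it_i$, and $\tau(t)>0$ whenever $\min_it_i>0$.*

The first hidden layer consists of the neurons $\alpha(s_a)$, and each $V_v$ is linear in them. The remaining layers compute
$$y_k(x)=-\tau\big((V_v(x))_{v:\ell(v)=k}\big), \tag{2}$$
with $y_k=-1$ for a class that labels no leaf.

### 5.2 FAITHFULNESS GUARANTEE

**Theorem 5.2 (Faithful transformation).**

*(a) For every $j\ge1$, every tree with $m$ leaves has a faithful network with $2j+3$ layers and width at most $2m\lceil m^{1/(2^j-1)}\rceil$. In particular, five layers suffice at width $2m^2$, and $2\lceil\log(1+\log m)\rceil+3$ layers suffice at width $4m$.*

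*(b) For every power of two $m\ge4$, there is a complete binary tree with $m$ leaves for which every faithful network with $k\ge1$ hidden layers and width $W$ satisfies*
$$2W+m/2\ge(m/2)^{1+1/(2^k-1)}.$$

The two parts are proved in Appendices A and B. Together they show that faithful conversion at linear width takes $\Theta(\log\log m)$ layers.

## 6 EXACT TRANSFORMATION AT LINEAR WIDTH

If only exactness is required, the depth can be much smaller. We keep the leaf neurons $\alpha(\delta-V_v)$ of Anonymous (2027), but let the network compute a safe value of δ from its input. To do so cheaply, we cut the tree into a top part and small subtrees, and let all the small subtrees share one copy of $\tau$.

### 6.1 TRANSFORMATION PROCEDURE

Suppose the tree has at most $m$ leaves and height at most $h$, where $2\le h<m$. Put $t=\lceil\sqrt{mh}\rceil$. Let $T$ consist of the root and all internal nodes with at least $t$ leaves below them. The *frontier* consists of the nodes outside $T$ whose parent is in $T$. The subtree of a frontier node $w$ has fewer than $t$ internal nodes, which we list as $u(w,1),u(w,2),\dots$

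**Selecting a subtree.** Compute $\delta_1=\tau\big((|p^u|)_{u\in T}\big)$, and $G_w=\alpha(\delta_1-V_w)$ for each frontier node $w$.

**Collecting its predicates.** For $i=1,\dots,t$, compute
$$q_i=\sum_wG_w-\sum_{w:\ u(w,i)\text{ exists}}\alpha\big(G_w-|p^{u(w,i)}|\big).$$

**Selecting a leaf.** Compute $\delta_2=\tau(q_1,\dots,q_t)$ and output $y_k=\sum_{v:\ell(v)=k}\alpha(\delta_2-V_v)$.

### 6.2 DEPTH GUARANTEE

**Theorem 6.1 (Optimal depth at linear width).** *Let $2\le h<m$ and $\Lambda=\Lambda(m,h)$.*

*(a) Every tree with at most $m$ leaves and height at most $h$ has an exact network with $4\lceil\Lambda\rceil+14$ layers and width at most $8m$.*

*(b) For one such tree and every $\beta\ge1$, each exact network of width at most $\beta m$ has at least $\Lambda-\log\log(3\beta)$ hidden layers.*

The two parts are proved in Appendices A and B. If $h\le m^{1-\varepsilon}$, then $\Lambda\le\log(1/\varepsilon)$. Such trees have exact networks of fixed depth and size $O_\varepsilon(m)$, the same order as the δ-approximate network. For example, 18 layers suffice when $h\le\sqrt m$.

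## 7 CONCLUSION

A fixed-depth conversion of decision trees need not have a band of errors. At four layers, exactness costs $\Theta(mh)$ neurons in the worst case. A fifth layer gives faithfulness at quadratic size. Further layers bring the width down to linear, and the number needed is determined up to a constant factor for both guarantees.

**Limitations and future work.** We do not know whether faithful four-layer networks of polynomial size exist. The lower bounds use growing input dimension, so smaller networks may exist in fixed dimension. Theorem 4.3 does not cover $h<2\log m$, and its constant is very small. The exponents in the two parts of Theorem 5.2 do not match at a given depth. All guarantees assume exact arithmetic, and we report no experiments.

## REFERENCES

Anonymous. δ-approximate structural transformation of decision trees into fixed-depth neural networks. Submission to ICLR, 2027.

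Florestan Brunck, Christoph Hertrich, Kilian Rueß, Jack Stade, and Amir Yehudayoff. Two ReLU layers is all you need. *arXiv:2610.28587*, 2026.

Christoph Hertrich, Amitabh Basu, Marco Di Summa, and Martin Skutella. Towards lower bounds on the depth of ReLU neural networks. In *NeurIPS*, 2021.

Kelli D. Humbird, J. Luc Peterson, and Ryan G. McClarren. Deep neural network initialization with decision trees. *IEEE Transactions on Neural Networks and Learning Systems*, 30(5):1286–1295, 2019.

Yichen Liu and Jianbin Yang. Two-layer random ReLU networks can separate disjoint classes. *arXiv:2611.04211*, 2026.

Andrew M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

Subrat Prasad Panda, Blaise Genest, and Arvind Easwaran. Approximation-free differentiable oblique decision trees. *arXiv:2605.07837*, 2026.

Itay Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. *arXiv:2601.01417*, 2026.

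Itay Safran, Daniel Reichman, and Paul Valiant. How many neurons does it take to approximate the maximum? In *SODA*, 2024.

Ishwar K. Sethi. Entropy nets: From decision trees to neural networks. *Proceedings of the IEEE*, 78(10):1605–1613, 1990.

Pál Turán. On an extremal problem in graph theory. *Matematikai és Fizikai Lapok*, 48:436–452, 1941.

Leslie G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3):348–355, 1975.

Jakob Paul Zimmermann. Two hidden layer suffice: the caterpillar net. *arXiv:2610.26795*, 2026.

## A PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 4.1.** Let $t_*$ be the minimum. For every $i$,
$$t_i-\sum_{j\ne i}\alpha(t_i-t_j)\le t_i-(t_i-t_*)=t_*,$$
with equality if $t_i=t_*$. Hence all $d$ summands lie in $[0,\alpha(t_*)]$, and at least one equals $\alpha(t_*)$. □

**Proof of Theorem 4.2.** By (1), the construction is a network without skip connections. Leaf $v$ contributes $\mu\big((s_a(x))_{a\in A(v)}\big)$ to its class. If $x$ does not reach $v$, some slack on that path is nonpositive, and the contribution is zero by Lemma 4.1. On the path of $x$, all slacks are nonnegative and their minimum is $\operatorname{mar}(x)$. Lemma 4.1 then gives the stated bounds.

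Layer 3 has $E$ neurons. Layer 2 has $\sum_a|A(a)|=E+I$ neurons, where $I$ is the sum of the depths of the internal nodes. Grouping nodes by their parent gives $E+I=2I+2(m-1)$. Thus $I=E-2m+2$, and the total is $3E-2m+2$. □

**Proof of Lemma 5.1.** On $e$ nonnegative inputs, $\mu$ uses $e^2$ neurons in its first hidden layer, namely $e$ copies and $e(e-1)$ comparisons. It uses $e$ neurons in its second.

In round $i=0,\dots,j-1$, split the current values into as few blocks of size at most $b^{2^i}$ as possible, and replace each block by its value under $\mu$. Round $i$ starts with $d_i=\lceil d/b^{2^i-1}\rceil$ values, so one value remains at the end. If $d_i\ge2$, then $d_i\le2d/b^{2^i-1}$, and the round has width at most $d_ib^{2^i}\le2bd$. If $d_i=1$, it has width one. By Lemma 4.1, each round keeps the values nonnegative, does not increase their minimum, and keeps a positive minimum positive. □

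**Proof of Theorem 5.2(a).** Apply Lemma 5.1 to each class with $b=\lceil m^{1/(2^j-1)}\rceil$. The first hidden layer has $2m-2$ neurons. Each of the next $2j$ has at most $2bm$, summed over the classes.

All scores in (2) are nonpositive, and $y_k(x)=0$ exactly when $V_v(x)=0$ for some leaf $v$ of class $k$. The reached leaf has zero violation. Hence the predicted class labels a leaf $v$ with $V_v(x)=0$.

Choose an input $z$ that reaches $v$. The point $x$ satisfies the non-strict form of every condition on this path, and $z$ satisfies the conditions themselves. Therefore $(1-\theta)x+\theta z$ reaches $v$ for all $\theta\in(0,1]$. Letting $\theta\to0$ proves faithfulness. □

**Proof of Theorem 6.1(a).**

*Correctness.* Suppose $x$ is routed through a node $w^*$, so that $V_{w^*}(x)=0$. Let $w\ne w^*$ be neither an ancestor nor a descendant of $w^*$, and let $u$ be their lowest common ancestor. The child of $u$ leading to $w$ has slack $-|p^u(x)|$, so
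$$V_w(x)\ge|p^u(x)|. \tag{3}$$

Let $w^*$ be the frontier node on the path of $x$. All proper ancestors of frontier nodes lie in $T$, and $\delta_1\le|p^u(x)|$ for $u\in T$. By (3), $G_{w^*}=\delta_1$ and every other $G_w$ is zero. Thus $q_i=\min\{\delta_1,|p^{u(w^*,i)}(x)|\}$ if $u(w^*,i)$ exists, and $q_i=\delta_1$ otherwise.

It follows that $0\le\delta_2\le\operatorname{mar}(x)$, and that $\delta_2>0$ if $x\notin\mathcal H_{\mathcal S}$. By (3) applied to leaves, the reached leaf contributes $\delta_2$ and every other leaf contributes zero.

*Size.* We have $t\le m$, and $T$ has at most $m/t$ nodes at each of at most $h$ depths. Hence $|T|\le mh/t\le t$.

Put $b=\lceil2m/t\rceil$ and $j=\lceil\Lambda\rceil+2$. Then $b\ge\max\{2,\sqrt{m/h}\}$, so $b^3\ge2m/h$. Since $\Lambda\ge0$, we have $2^j-1\ge3\cdot2^\Lambda$, and therefore
$$b^{2^j-1}\ge(2m/h)^{2^\Lambda}=m\ge t.$$
By Lemma 5.1, each copy of $\tau$ takes $2j$ hidden layers of width at most $2bt\le6m$.

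Four more hidden layers, each with at most $2m$ neurons, compute the $\alpha(s_a)$, the $G_w$, the summands of the $q_i$, and the leaf neurons. All $|p^u|$ and $V_w$ are linear in the neurons $\alpha(s_a)$, which we copy forward using at most $2m$ neurons per layer. This gives width at most $8m$ and $4j+6=4\lceil\Lambda\rceil+14$ layers. □

## B CORNER FUNCTIONS AND THE DEPTH LOWER BOUNDS

**Circuits.** A *circuit* on a variable set $U$ is a ReLU network with one output and skip connections. Each neuron, and the output, takes an affine combination of the variables and of neurons in earlier layers. In Appendices B and C, "first layer" and "second layer" refer to hidden layers. The *support* of a first-layer neuron is the set of variables on which it has a nonzero weight.

**Localization.** Let a circuit compute $F$, and let $\xi\in\mathbb R^U$. To *localize at $\xi$*, evaluate all preactivations at $\xi$ and then do the following.

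1. Replace $\alpha$ by the identity where the preactivation is positive, and by zero where it is negative.
2. Delete all biases.
3. Set the variables in $\operatorname{supp}\xi$ to zero.

Neurons with zero preactivation *survive* in their layer. The others are absorbed into later linear combinations. By induction over the layers, the new circuit computes, for $y\in\mathbb R^{U\setminus\operatorname{supp}\xi}$,
$$F_\xi(y)=\frac{F(\xi+\epsilon y)-F(\xi)}{\epsilon}\quad\text{for all sufficiently small }\epsilon>0. \tag{4}$$
Similar removals of biases appear in Hertrich et al. (2021) and Safran (2026).

To *eliminate* variable $i$ from a bias-free circuit is to localize at $e_i$. A first-layer neuron survives this exactly when its support omits $i$.

**Corner functions.** For nonempty $J\subseteq U$, a function on $\mathbb R^U_{\ge0}$ is a *corner function for $J$* if it is positive on the open orthant and zero whenever $x_i=0$ for some $i\in J$. When $J=U$, we call it a corner function of dimension $|U|$.

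**Lemma B.1.** *If $F$ is a corner function for $J$, $\xi\ge0$, and $J'=J\setminus\operatorname{supp}\xi$ is nonempty, then $F_\xi$ is a corner function for $J'$.*

*Proof.* We have $F(\xi)=0$. If $y$ is positive in every remaining variable, then $\xi+\epsilon y$ lies in the open orthant. If $y\ge0$ and $y_i=0$ for some $i\in J'$, then $F(\xi+\epsilon y)=0$. Now apply (4). □

Taking $\xi=0$, we may assume that circuits for corner functions have no biases. First-layer neurons with support of size at most one are then linear on the orthant and can be absorbed.

**Lemma B.2.** *A bias-free circuit with one hidden layer that computes a corner function of dimension $r\ge2$ has a neuron with all $r$ weights nonzero.*

*Proof.* Neurons whose weights do not have both signs are linear on the orthant. Using $\alpha(-t)=\alpha(t)-t$, we can merge neurons with proportional weights. On the orthant this gives
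$$F(x)=\lambda^\top x+\sum_{a\in\mathcal A}c_a\,\alpha(a^\top x),\qquad c_a\ne0,$$
where $\mathcal A$ consists of pairwise nonproportional weight vectors of the circuit, each with both signs. The set $\mathcal A$ is nonempty, since $F$ vanishes at every $e_i$ and is not identically zero.

Reorder the variables so that some $a\in\mathcal A$ has $a_1a_2<0$, and let
$$\mathcal B=\{a/a_1:a\in\mathcal A,\ a_1a_2<0\}.$$
Fix $a\in\mathcal B$ and $i\ge3$. The hyperplane $a^\top x=0$ meets the relative interior of the facet $x_i=0$. Suppose no other member of $\mathcal A$ becomes proportional to $a$ when coordinate $i$ is deleted. Then, near a generic point of this intersection, the restriction of $F$ to the facet is a linear function plus a nonzero multiple of $\alpha(a^\top x)$. This is impossible, since $F$ vanishes on the facet.

Such another member therefore exists, and its first two entries have opposite signs. Consequently, for every $a\in\mathcal B$ and every $i\ge3$, some member of $\mathcal B$ differs from $a$ in coordinate $i$ and nowhere else.

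If $r\ge3$, coordinate $r$ thus takes at least two values on $\mathcal B$. Keep the members having one fixed nonzero value there. This subset retains the preceding property for $3\le i<r$. Repeating down to coordinate 3 leaves a vector with no zero entry. □

We use Turán's theorem (Turán, 1941) in this form: a graph with $d$ vertices and at most $W$ edges has an independent set of size at least $d^2/(2W+d)$. The next proof follows the layer-removal argument of Safran (2026).

**Lemma B.3.** *If a circuit with $k$ hidden layers and width $W$ computes a corner function of dimension $d$, then $(2W+d)^{2^k-1}\ge d^{2^k}$.*

*Proof.* Put $W'=2W+d$. For each first-layer neuron with support of size at least two, join two variables of its support by an edge. Eliminate all variables outside a largest independent set. Every surviving first-layer neuron has support of size at most one, so the layer can be absorbed.

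Repeating this gives corner functions of dimensions $d_0=d$ and $d_{i+1}\ge d_i^2/W'$. The last function is linear, which forces $d_k=1$. Hence $W'=W'/d_k\le(W'/d)^{2^k}$. □

A *comb* on $x_1,\dots,x_d$ is the tree that tests these variables in turn. It returns class 1 at the first nonpositive one and class 2 if all are positive. For an exact network, $F=y_2-y_1$ is positive on the open orthant. Each boundary point of the orthant is also a limit of class-1 inputs off $\mathcal H_{\mathcal S}$, where $F\le0$. By continuity, $F$ is a corner function.

**Proof of Theorem 6.1(b).** Take the comb on $h$ variables. Since $2W+h\le3\beta m$, Lemma B.3 gives $(3\beta m/h)^{2^k}\ge3\beta m\ge m$. Also $\log(3\beta m/h)\le\log(3\beta)\log(2m/h)$. Taking logarithms twice proves the claim. □

**Proof of Theorem 5.2(b).** Let every internal node of the complete tree test the sign of its own variable. Label left leaves 1 and right leaves 2. Restrict $F=y_2-y_1$ by setting all variables to zero except the $m/2$ variables at the lowest internal level.

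If these are all positive, every nearby input has class 2, so faithfulness gives $F>0$. If one of them is zero, the point is a limit of inputs off $\mathcal H_{\mathcal S}$ that reach the corresponding left leaf, so $F\le0$. By continuity, the restriction is a corner function of dimension $m/2$. Apply Lemma B.3. □

## C PROOF OF THEOREM 4.3

We first treat one comb, showing that a polynomially large second layer cannot compensate for a small first layer. We then show that the costs of many combs add up.

### C.1 ONE COMB

**Lemma C.1.** *For each integer $C\ge1$ there is $\eta\in(0,1)$ such that, for all sufficiently large $d$, no circuit with two hidden layers of sizes at most $\eta d^2$ and $d^C$, respectively, computes a corner function of dimension $d$.*

*Proof.* Fix the constants
$$K=21C,\qquad \Delta=45C+1,\qquad r=2K(\Delta+1)+\Delta,\qquad \eta=\frac1{32r^2}.$$
Put $t=\lfloor d^{1/4}\rfloor$ and $q=\lfloor t^{1/8}\rfloor$. For large $d$, we have $d^C\le t^{5C}\le q^{45C}$.

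Suppose such a circuit exists, and take it bias-free. Let $G$ be the graph whose edges are the two-element supports of first-layer neurons. By Lemma B.1, every elimination below leaves a corner function.

**Step 1: reduce to pairwise neurons.** Choose a uniformly random set $U_1$ of $t$ variables. The expected number of supports of size at least three inside $U_1$ is at most $d^2(t/d)^3\le d^{-1/4}$. The expected number of edges of $G$ inside $U_1$ is at most $\eta t^2$. By Markov's inequality, some $U_1$ contains no such support and at most $2\eta t^2$ edges. Eliminate the other variables.

Identify each surviving second-layer neuron with its preactivation
$$\psi(x)=\sum_ic_ix_i+\sum_\nu c'_\nu\,\alpha(a_\nu^\top x),$$
where each $a_\nu$ is supported on an edge of $G$. If this edge is $\{i,j\}$, eliminating $j$ replaces $\alpha(a_\nu^\top x)$ by $\mathbf 1[a_{\nu j}>0]\,a_{\nu i}x_i$. Define, for this $\psi$,
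$$\gamma_i=c_i+\sum_{j\ne i}\ \sum_{\nu:\operatorname{supp}a_\nu=\{i,j\}}c'_\nu\,\mathbf 1[a_{\nu j}>0]\,a_{\nu i},$$
$$\omega_{ij}=\sum_{\nu:\operatorname{supp}a_\nu=\{i,j\}}c'_\nu\big(\alpha(a_{\nu i})-\mathbf 1[a_{\nu j}>0]\,a_{\nu i}\big).$$
If $\psi$ has survived until the set of remaining variables is $B\ni i$, its current value at $e_i$ is
$$\gamma_i+\sum_{j\in B\setminus\{i\}}\omega_{ij}. \tag{5}$$
It survives the elimination of $i$ exactly when (5) is zero. Let $H_\psi\subseteq G$ be the graph of pairs $\{i,j\}$ with $\omega_{ij}\ne0$ or $\omega_{ji}\ne0$.

**Step 2: make the graphs $H_\psi$ sparse.** Call a surviving $\psi$ *dense* if $H_\psi$ has more than $t^{3/2}$ edges among the remaining variables. Suppose there are $Z>0$ dense neurons. By averaging, some ordered pair $(i,j)$ of remaining variables has $\omega_{ij}\ne0$ for at least $Z/\sqrt t$ of them.

Consider two moves: eliminate $i$, or eliminate $j$ and then $i$. The two values of (5) differ by $\omega_{ij}$, so each of those neurons fails to survive at least one move. One of the moves therefore removes at least $Z/(2\sqrt t)$ dense neurons. Perform it and repeat.

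No neuron becomes dense through eliminations. Since
$$t^{5C}\big(1-1/(2\sqrt t)\big)^{\lfloor t/4\rfloor}<1$$
for large $t$, no dense neuron is left after at most $\lfloor t/4\rfloor$ moves. A set $U_2$ of at least $t/2$ variables remains.

**Step 3: obtain small vertex covers.** Choose a uniformly random $q$-element set $U_3\subseteq U_2$. For a surviving $\psi$, the probability that $H_\psi$ has $K$ disjoint edges inside $U_3$ is at most
$$\big(t^{3/2}(2q/t)^2\big)^K\le4^Kt^{-K/4}.$$
Summed over at most $t^{5C}$ neurons, this tends to zero. The expected number of edges of $G$ inside $U_3$ is at most $8\eta q^2$. Hence some $U_3$ contains no such matching and at most $16\eta q^2$ edges of $G$. Eliminate the other variables, and restrict all graphs to $U_3$.

For each surviving $\psi$, the endpoints of a maximal matching form a set $\Pi_\psi$ of at most $2K$ variables that meets every edge of $H_\psi$. For $L\subseteq\Pi_\psi$, put
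$$\Gamma(\psi,L)=\{i\in U_3\setminus\Pi_\psi:\ \gamma_i\ne0\text{ and }i\text{ has no }G\text{-neighbor in }L\}.$$
A random $r$-subset of $U_3$ contains an edge of $G$ with probability at most $16\eta r^2=1/2$. So $G$ has at least $\frac12\binom qr$ independent $r$-sets.

**Step 4: attach a neuron to each independent set.** Let $X\subseteq U_3$ be an independent $r$-set. Call a variable *$X$-heavy* if it has more than $\Delta$ neighbors in $X$. No member of $X$ is $X$-heavy.

Starting from the circuit of Step 3, eliminate the $X$-heavy variables first, and then the rest of $U_3\setminus X$. No first-layer neuron remains. The result is a circuit with one hidden layer, whose preactivations are $\sum_{i\in X}\gamma_ix_i$ by (5). By Lemma B.2, some surviving $\psi$ has $\gamma_i\ne0$ for all $i\in X$.

Let $L$ consist of the members of $\Pi_\psi$ that are not $X$-heavy, and write $\Gamma=\Gamma(\psi,L)$. We claim two facts.

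(i) *$|X\cap\Gamma|\ge\Delta$.* At most $2K$ members of $X$ lie in $\Pi_\psi$, and at most $2K\Delta$ have a neighbor in $L$. All other members lie in $\Gamma$.

(ii) *Every $i\in\Gamma\setminus X$ is $X$-heavy.* Otherwise, all heavy variables are already gone when $i$ is eliminated. A remaining $j$ with $\omega_{ij}\ne0$ would lie in $\Pi_\psi$, because $i\notin\Pi_\psi$. It would then be a neighbor of $i$ in $L$, which the definition of $\Gamma$ excludes. So (5) equals $\gamma_i\ne0$, contradicting the survival of $\psi$.

**Step 5: count.** By (i), choose $I\subseteq X\cap\Gamma$ with $|I|=\Delta$, and give $X$ the label $(\psi,L,X\setminus I)$. The number of labels is at most
$$q^{45C}\,4^K\,q^{r-\Delta}=4^Kq^{r-1},$$
which is less than $\frac12\binom qr$ for large $q$. Two distinct independent sets $X,X'$ therefore share a label.

Take $i\in X'\setminus X$. Since $X'\setminus I'=X\setminus I$, we have $i\in I'\subseteq\Gamma(\psi,L)$. Since $X'$ is independent, $i$ has no neighbor in $X\setminus I$. It thus has at most $\Delta$ neighbors in $X$, contradicting (ii). □

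### C.2 MANY COMBS

**The tree.** Put $d=\lfloor h/2\rfloor$, which tends to infinity with $m$. Let $M$ be the largest power of two with $M(d+1)\le m$. Then
$$m/(4d)\le M\le m/2\le2^d.$$
Take a complete binary tree with $M$ leaves, in which each internal node $u$ tests its own *selector* variable $z_u$. Replace leaf $g$ by a comb on its own variables $x^g\in\mathbb R^d$. The resulting tree has at most $m$ leaves and height at most $2d\le h$. Selector signs $\sigma\in\{\pm1\}^{M-1}$ determine a comb $g(\sigma)$, which is uniform when $\sigma$ is uniform.

Let $\eta$ be given by Lemma C.1 for $C=14$. Suppose an exact four-layer network has $N\le\eta Md^2/2$ hidden neurons. We derive a contradiction. This proves the theorem, because $\eta Md^2/2\ge\eta md/8\ge\eta mh/24$.

Let $F=y_2-y_1$. By the continuity argument used for one comb, for each $\sigma$ the function $F$, written in the variables $\sigma_uz_u$ and $x^g_i$, is a corner function for the variables of comb $g(\sigma)$. Localize at the origin to remove the biases.

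**Step 1: separate the combs.** Call a first-layer neuron *local to $g$* if its support is nonempty and lies in comb $g$. At least $M/2$ combs have at most $\eta d^2$ local neurons. For each first-layer neuron whose support meets several combs, join two of those combs by an edge. By Turán's theorem, the combs with at most $\eta d^2$ local neurons include an independent set $\mathcal G$ with
$$|\mathcal G|\ge\frac{(M/2)^2}{2N+M}\ge\frac M{8d^2}.$$
Eliminate the variables of all combs outside $\mathcal G$. Every surviving first-layer neuron with nonempty support is now either local or has a selector in its support.

For $g\in\mathcal G$, let $\mathcal E_g$ be the space of functions on $\mathbb R^d_{\ge0}$ spanned by the coordinates of $x^g$ and the neurons local to $g$. Its dimension is at most $2d^2$.

**Step 2: choose the selectors.** Given $\sigma$, localize successively at the vectors $\sigma_ue_u$, in an order that does not depend on $\sigma$. Consider a first-layer neuron with weights $a$ whose first selector in this order is $u$. It becomes a fixed linear form in the comb variables, multiplied by $(1+\sigma_u\operatorname{sign}a_u)/2$.

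Making these substitutions in a second-layer preactivation $\psi$ gives
$$\sum_{g\in\mathcal G}\Phi_{\psi,g}^\sigma(x^g),\qquad\Phi_{\psi,g}^\sigma\in\mathcal E_g,$$
where each map $\sigma\mapsto\Phi^\sigma_{\psi,g}$ is affine. This expression is defined for every $\sigma$, and it is the new preactivation whenever $\psi$ survives.

Put $Q=d^4$ and $R_\psi(\sigma)=\{g\in\mathcal G:\Phi^\sigma_{\psi,g}\ne0\}$. Call $\psi$ *relevant* for $\sigma$ if $g(\sigma)\in R_\psi(\sigma)$ and $|R_\psi(\sigma)|\le Q$. We claim that, for uniform $\sigma$,
$$\Pr[\psi\text{ is relevant}]\le Q(Q+1)d/M. \tag{6}$$

Let $Y$ be the union of all the sets $R_\psi(\sigma)$ of size at most $Q$. If $|Y|\le Q(Q+1)d$, then (6) holds because $g(\sigma)$ is uniform.

Otherwise, we can greedily choose $\sigma_i$ and $g_i$, for $1\le i\le(Q+1)d$, such that
$$|R_\psi(\sigma_i)|\le Q,\qquad g_i\in R_\psi(\sigma_i)\setminus\bigcup_{j<i}R_\psi(\sigma_j).$$
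Choose a point $\xi_i$ for which the affine function $\lambda_i(\sigma)=\Phi^\sigma_{\psi,g_i}(\xi_i)$ is nonzero at $\sigma_i$. Since $\lambda_i(\sigma_j)=0$ for $j<i$, the functions $\lambda_i$ are linearly independent. Split them into $Q+1$ groups of $d$. The $g_i$ are distinct, so $|R_\psi(\sigma)|\le Q$ forces an entire group to vanish at $\sigma$.

The common zero set of a group is empty or an affine subspace of codimension $d$. On such a subspace, some $d$ coordinates are determined by the others, so it contains at most a $2^{-d}$ fraction of the sign vectors (Odlyzko, 1988). The probability in (6) is then at most $(Q+1)2^{-d}\le(Q+1)/M$. This proves the claim.

By (6), the expected number of relevant neurons is at most $NQ(Q+1)d/M\le d^{11}$. Also $\Pr[g(\sigma)\in\mathcal G]\ge1/(8d^2)$. We can therefore fix $\sigma$ with $g^*:=g(\sigma)\in\mathcal G$ and at most $8d^{13}\le d^{14}$ relevant neurons. Perform the localizations for this $\sigma$.

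**Step 3: remove the widely shared neurons.** For each $g\in\mathcal G\setminus\{g^*\}$, evaluations at points of the open orthant span the dual of $\mathcal E_g$. Choose at most $2d^2$ points whose evaluations form a basis. Draw one of these points uniformly and multiply it by a uniform number in $[1,2]$ to obtain $\xi^g$, with all draws independent. Put $\xi^{g^*}=0$.

Suppose $|R_\psi(\sigma)|>Q$. Each of at least $Q$ independent terms $\Phi^\sigma_{\psi,g}(\xi^g)$ is nonzero with probability at least $1/(2d^2)$. The functions are positively homogeneous, so if any term is nonzero, the random multipliers make the sum nonzero almost surely. Hence
$$\Pr[\psi(\xi)=0]\le\big(1-1/(2d^2)\big)^{d^4}\le e^{-d^2/2}.$$
There are at most $N\le2^dd^2$ neurons. For large $d$, some $\xi$ therefore makes all these preactivations nonzero. Localize at this $\xi$.

Only the variables $x^{g^*}$ remain. By Lemma B.1, the circuit computes a corner function of dimension $d$. Its first layer has at most $\eta d^2$ neurons with nonempty support. A surviving second-layer neuron has $|R_\psi(\sigma)|\le Q$ and preactivation $\Phi^\sigma_{\psi,g^*}$, so it is either relevant or identically zero on the orthant. Deleting the zero neurons leaves at most $d^{14}$ in the second layer. This contradicts Lemma C.1 and proves Theorem 4.3. □
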